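# Performative Prediction with an Unobserved Reparameterization: The Minimax Regret of Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A performative risk can be non-convex in the deployed model and yet convex in a parameter of the distribution that the model induces. Chen, Tang, Ho and Liu used this structure to obtain sublinear regret, for a learner that can measure the induced parameter and steer it by convex optimization. We determine what the structure is worth by itself. Our learner sees one noisy loss per round and knows only that the risk becomes convex after some smooth, regular change of variables. With $N$ samples in dimension $d$, the minimax regret is
$$d^{\,\Theta(\log\log_d N)}\sqrt N$$
whenever $d$ lies between a fixed power of $\log N$ and a fixed power of $N$. The algorithm works in every dimension. For each fixed $a>0$, its regret is $\widetilde O(\mathrm{poly}(d)N^{1/2+a})$. The lower bound shows that the $\mathrm{poly}(d,\log N)\sqrt N$ regret of convex bandits is unattainable, even when the convex function is known and only the change of variables is hidden.

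## 1 Introduction

In *performative prediction* (Perdomo et al., 2020), deploying a model $\theta\in\Theta\subset\mathbb R^d$ changes the population on which the model is evaluated. Prices change demand, and admission rules change how applicants prepare. If $\mathcal D(\theta)$ is the induced distribution, the objective is the *performative risk*
$$\mathsf{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$
The map $\mathcal D$ is unknown, so the learner must experiment on the people it serves. Following Chen et al. (2024), we charge it for every sample:
$$\mathcal R_N=\sum_{\tau=1}^N\ell(z_\tau;\theta_\tau)-N\min_\Theta\mathsf{PR}.$$

The risk need not be convex, even for a convex loss. Chen et al. proposed the weaker condition $\mathsf{PR}=H\circ\varphi$, where $\varphi(\theta)$ parameterizes the induced distribution and $H$ is convex. Their regret bound is $\widetilde O((d+d_\Phi)N_{\mathsf{KL}}^{1/6}N^{5/6})$, where $d_\Phi$ is the dimension of that parameter and $N_{\mathsf{KL}}$ is the sample cost of estimating a KL divergence. Their method inverts $\varphi$. To do so it needs a known, identifiable parametric family, and a KL divergence that is convex in $\theta$.

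This leaves a basic question open. *Is convexity in an unobserved parameter as useful to a learner as convexity itself?*

### 1.1 Our Contributions

We show that it is almost as useful, and we determine the size of the gap.

**Learning without the reparameterization.** We give an algorithm that uses only loss values and never estimates $\varphi$. Its regret is $N^{1/2+o(1)}$, with quasi-polynomial dependence on the dimension. It needs no parametric family, no divergence oracle, and no convexity of any kind in $\theta$.

**A matching lower bound.** The quasi-polynomial factor is necessary for every learner, whatever its computational power.

**Theorem 1 (Informal).** *Suppose the risk is Lipschitz and is convex after an unknown smooth, regular reparameterization. For $(\log N)^C\le d\le N^c$, the minimax regret is $d^{\Theta(\log\log_dN)}\sqrt N$.*

The precise statements are Theorems 4 and 5. Our assumptions and those of Chen et al. are incomparable: we drop their statistical assumptions, but require regularity of $\varphi$.

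### 1.2 Related Work

**Performative prediction.** Miller et al. (2021) give conditions under which the risk is convex. Izzo et al. (2021) estimate its gradient within a parametric family. Jagadeesan et al. (2022) avoid convexity, at a cost exponential in a zooming dimension. Optimizing over the population's response goes back at least to Roth et al. (2016), whose learner observes that response.

**Hidden convexity.** Fatkhullin et al. (2024) find an $\epsilon$-optimal point with $\widetilde O(\epsilon^{-3})$ stochastic subgradients. Tyurin et al. (2026) report $\widetilde O(\epsilon^{-2})$ for bi-Lipschitz maps of the whole space with Lipschitz Jacobian. Both results need first-order feedback. For loss feedback, the closest result we know is the $O(N^{3/4})$ regret of Barakat et al. (2026), which builds on Ghai et al. (2022). It allows adversarial losses, but requires the metric induced by $\varphi$ to be a Hessian.

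**Zeroth-order optimization.** Convex risks admit $\widetilde O(\mathrm{poly}(d)\sqrt N)$ regret (Agarwal et al., 2013). Bakhtiari et al. (2026) and Rajaraman and Han (2026) give recent bounds on the polynomial.

**Techniques.** Our convex subroutine combines shallow cuts (Nemirovski and Yudin, 1983; Grötschel et al., 1988) with the radial transformation of Renegar (2016). It is related to the membership reductions of Lee et al. (2018). The outer loop is the basic ball-oracle iteration discussed by Carmon et al. (2020). The hard instances are triangular, like Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). Their analysis uses randomly shifted grids (Arora, 1998) and the cancellation of linear terms between opposite perturbations, as in Pfister (1981).

### 1.3 Key Notations

We write $F=\mathsf{PR}$, $F^*=\min_\Theta F$ and $\Delta(\theta)=F(\theta)-F^*$. Unmarked norms and the balls $B(c,R)$ are Euclidean, and $\Pi_X$ is the projection onto $X$. Constants in $O(\cdot)$ are absolute.

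### 1.4 Structure of the Paper

Section 2 states the problem and two tools, and Section 3 explains the approach. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 the limitations. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

The set $\Theta$ is known, compact and convex, and is scaled to have diameter at most one. In round $\tau$ the learner deploys $\theta_\tau\in\Theta$ and observes $\ell(z_\tau;\theta_\tau)$, where $z_\tau\sim\mathcal D(\theta_\tau)$. Given the past, the noise $\ell(z_\tau;\theta_\tau)-F(\theta_\tau)$ is 1-sub-Gaussian.

**Assumption 1.** There are a map $\varphi$ from $\Theta$ onto a convex set $\Phi\subset\mathbb R^{d_\Phi}$ and a convex function $H$ on $\Phi$ such that $F=H\circ\varphi$. Moreover:

- **1a.** $F$ is $L$-Lipschitz.
- **1b.** The Jacobian of $\varphi$ is $M$-Lipschitz.
- **1c.** For all $\theta\in\Theta$ and $\phi\in\Phi$, some $\theta'\in\Theta$ has $\varphi(\theta')=\phi$ and $\mu\|\theta'-\theta\|\le\|\phi-\varphi(\theta)\|$.

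The learner knows bounds $L\ge1$ and $\beta\ge\max\{1,M/(2\mu)\}$. It does not know $\varphi$, $H$ or $d_\Phi$. For an injective map, 1c says that the inverse is Lipschitz, as in Fatkhullin et al. (2024).

### 2.2 Warmup Setting: Convex Functions with Truncated Values

We need to minimize a convex function whose large values cannot be observed. The final error must be linear in the evaluation error.

**Lemma 1.** *Let $\nu\ge d+1$. Let $G:\mathbb R^d\to[0,\infty)$ be convex and $2^\nu$-Lipschitz, with $\{G\le3\}$ of diameter at most one. Suppose we are given a point with $G\le1$ and can evaluate $\min\{G,3\}$ with arbitrary error at most $\gamma$, where $\gamma\ge2^{-\nu}$. Then $\nu^{O(1)}$ evaluations suffice to find $y$ with $G(y)\le\min G+\nu^{O(1)}\gamma$.*

### 2.3 Useful Fact: Jensen's Inequality Holds After a Small Displacement

**Lemma 2.** *Let $Y$ be a finitely supported random point of $\Theta$, and let $V=\mathbb E\|Y-\mathbb EY\|^2$. Some $\theta\in\Theta$ satisfies*
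$$F(\theta)\le\mathbb EF(Y),\qquad\|\theta-\mathbb EY\|\le\beta V.$$
*If $Y\in B(c,R)$ and $2\beta R\le1$, then also $\theta\in B(c,R)$.*

The last assertion is a form of the convexity principle of Polyak (2001). Our algorithm uses hidden convexity only through this lemma.

## 3 Optimizing $\mathsf{PR}$ without Learning the Map: An Overview

**Example 1 (Biased coin).** Chen et al. study a coin with bias $\varphi(\theta)=\theta^2$. On $[a,1]$ with $a>0$, this map satisfies 1b and 1c with $M=2$ and $\mu=2a$.

**Example 2 (Pricing).** Under logit demand, prices $\theta$ induce shares $\phi_i=e^{a_i-\theta_i}/(1+\sum_je^{a_j-\theta_j})$. Put $\phi_0=1-\sum_i\phi_i$. A box of prices maps diffeomorphically onto a polytope, and negative revenue $\sum_i\phi_i(\log(\phi_i/\phi_0)-a_i)$ is convex. Our learner needs only revenue, and need not know that demand is logit.

The difficulty is that sublevel sets of $F$ can be thin and curved. On a ball of radius $r$, the displacement in Lemma 2 is about $\beta r^2$. It changes the risk by as much as $L\beta r^2$, which can hide any progress.

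We therefore lower the Lipschitz constant by passing to the envelope
$$x\longmapsto\min_\theta\{F(\theta)+t\|\theta-x\|/r'\}.$$
On the same ball, the low values of this function are convex up to an error of about $t\beta r^2/r'$. Evaluating those values is an optimization problem of radius $r'$. So Lemma 1 reduces a problem of radius $r$ to polynomially many problems of radius $r'$, where $r'$ is only slightly larger than $\beta r^2$.

After $O(\log\log_dN)$ reductions the radius is negligible. Each reduction costs one polynomial factor in precision. Only low values are ever needed, so a poor model can be withdrawn after few samples.

## 4 The Algorithm and Its Regret Guarantee

For a sufficiently large absolute constant $C_0$, put
$$m=d+\lceil\log_2(4L\beta N)\rceil,\qquad K=\lceil\log_2(4+\log_m(L\beta N))\rceil,\qquad P=m^{C_0}.$$
For $0\le k\le K$, define
$$\gamma_k=P^{-k-1},\qquad r_k=\beta^{-1}P^{-(2^k+k+3)},\qquad\text{so that}\quad\beta r_k^2/r_{k+1}=\gamma_{k+1}.\tag{1}$$
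Finally, let $R=r_0/P$, $\alpha=R/(2\beta)$ and $\eta=\alpha\gamma_K/16$.

### 4.1 The Outer Algorithm: Halving the Gap

Fix $\epsilon\in[1/N,L]$. For now, suppose that a *query* at $\theta$ returns a value with
$$|\widehat F(\theta)-F(\theta)|\le\eta(\epsilon+\Delta(\theta)).\tag{2}$$

A *local problem* consists of a center $c$ with $\Delta(c)\le\epsilon$, the set $X=\Theta\cap B(c,R)$, and a baseline $b$ such that $f=F-b$ takes values in $[0,5L]$ on $X$. For $t\ge\alpha\epsilon/2$ and $x\in\mathbb R^d$, define
$$J_{k,t}(x,\theta)=\frac{f(\theta)}t+\frac{\|\theta-x\|}{r_k},\qquad E_{k,t}(x)=\min_{\theta\in X}J_{k,t}(x,\theta).$$
The inner algorithm $\mathsf{Solve}(k,t,x)$ will return $\theta\in X$ with
$$\min\{J_{k,t}(x,\theta),1\}\le E_{k,t}(x)+\gamma_k.\tag{3}$$

> **Algorithm 1: $\mathsf{HalveGap}(c,\epsilon)$.** Repeat the following $\lceil2/\alpha\rceil$ times, then return $c$.
>
> 1. Set $b\leftarrow\widehat F(c)-2L$ and $t\leftarrow8L$.
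> 2. In the local problem $(c,b)$, set $\theta\leftarrow\mathsf{Solve}(0,t,c)$.
> 3. If $t>\alpha\epsilon$, set $b\leftarrow\widehat F(\theta)-t/8$, halve $t$, and go to step 2. Otherwise set $c\leftarrow\theta$.

**Theorem 2.** *Assume (2) and (3). Given $c$ with $\Delta(c)\le\epsilon$, Algorithm 1 returns a model with gap at most $\epsilon/2$. It makes $\beta^2m^{O(1)}$ direct queries and calls to $\mathsf{Solve}$.*

### 4.2 The Inner Algorithm: Recursion on Envelopes

> **Algorithm 2: $\mathsf{Solve}(k,t,x)$.**
>
> 1. Set $\theta\leftarrow\Pi_Xx$. If $k=K$ or $\|\theta-x\|\ge r_k$, return $\theta$.
> 2. Let $j\ge0$ be the least integer with $2^jt\ge5L$. For $s=2^jt,2^{j-1}t,\dots,t$:
>    - Define $W(y)=12E_{k+1,12s}(y)+\|y-x\|/r_k$.
>    - Run the method of Lemma 1 on $W/4$, starting at $\theta$, and call its output $y$. Each evaluation uses one call to $\mathsf{Solve}(k+1,12s,\cdot)$ and one query.
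>    - Set $\theta\leftarrow\mathsf{Solve}(k+1,12s,y)$.
>    - Query $\theta$. If the resulting estimate of $J_{k,s}(x,\theta)$ exceeds $3/2$, return $\theta$.
> 3. Return $\theta$.

**Theorem 3.** *Under Assumption 1 and (2), Algorithm 2 satisfies (3) and makes at most $P^{K-k}$ queries.*

### 4.3 Combining the Pieces

Start anywhere and run $\mathsf{HalveGap}$ for $\epsilon=L,L/2,\dots$ while $\epsilon\ge N^{-1/2}$. Then deploy the resulting model in all remaining rounds. Each query is answered by the sequential sampling rule of Appendix C.3, and the whole procedure stops after $N$ samples.

**Theorem 4 (Upper bound).** *Under Assumption 1, for every $p\in(0,1)$, this procedure satisfies*
$$\mathcal R_N\le L\beta^6m^{O(K)}\sqrt N\log(2/p)$$
*with probability at least $1-p$. It changes the deployed model at most $\beta^2m^{O(K)}$ times.*

For $a\in(0,1/2]$ and fixed $C$, we have $C\log_2(4+x)\le ax+O(\log(1/a))$ for all $x\ge0$. Hence, for constant $L$ and $\beta$, the same algorithm satisfies
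$$\mathcal R_N\le(d+\log N)^{O(\log(1/a))}N^{1/2+a}\log(2/p)$$
for all such $a$ simultaneously.

## 5 A Matching Lower Bound

**Theorem 5 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds whenever $N\ge C$ and $(\log N)^C\le d\le N^c$. Let $\Theta=B(0,1/2)$. There is a convex function $H$ such that every randomized learner, even one that knows $H$, has*
$$\mathbb E\mathcal R_N\ge d^{\,c\log\log_dN}\sqrt N$$
*for some smooth diffeomorphism $\varphi$. The instance satisfies Assumption 1 with $L=\beta=1$, and has $\mathcal D(\theta)=\mathcal N(H(\varphi(\theta)),1)$ and $\ell(z;\theta)=z$.*

The sample equals the loss here, so the bound also covers learners that see whole samples.

*Proof sketch.* The risk is a sum of terms arranged in levels. Each term is a soft maximum of many coordinates minus their average. Its minimizer is shifted by a rapidly varying random function of the earlier levels.

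A learner can average these shifts out by sampling many places a few times each. It then pays regret for missing the minimizers. It can instead sample a few places precisely. But a soft maximum at one place depends mainly on a few unknown shifts, and changing those shifts cancels a change in the earlier levels. So one precise observation at a level requires $d^{\Omega(1)}$ precise observations at the next.

Smoothness leaves room for $\Omega(\log\log_dN)$ levels. Appendix D handles all adaptive mixtures of the two strategies by an induction on likelihoods. ∎

## 6 Practical Considerations and Open Questions

The constants in our exponents are large, and the algorithm is not intended for direct use. It also needs bounds on $L$ and $\beta$, and projections onto intersections of $\Theta$ with balls. We have not determined the sharp logarithmic factors when $d$ is fixed. We also do not know whether $\mathrm{poly}(d)/\epsilon^2$ samples suffice when exploration is free and only the final model matters.

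The hard instances violate the identifiability assumption of Chen et al., so Theorem 5 does not limit what is possible under it. The theorem does show that $\mathrm{poly}(d,\log N)\sqrt N$ regret needs something beyond hidden convexity.

## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.
- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
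- Y. Chen, W. Tang, C.-J. Ho, Y. Liu. Performative prediction with bandit feedback: Learning through reparameterization. *ICML*, 2024. arXiv:2305.01094.
- I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Z. Izzo, L. Ying, J. Zou. How to learn when data reacts to your model. *ICML*, 2021.
- M. Jagadeesan, T. Zrnic, C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.
- F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 2013.
- Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
- J. Miller, J. Perdomo, T. Zrnic. Outside the echo chamber: Optimizing the performative risk. *ICML*, 2021.
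- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
- C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Commun. Math. Phys.*, 1981.
- B. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.*, 2001.
- N. Rajaraman, Y. Han. The price of hidden curvature. arXiv:2607.18652, 2026.
- J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 2016.
- A. Roth, J. Ullman, Z. S. Wu. Watch and learn: Optimizing from revealed preferences feedback. *STOC*, 2016.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

## A Guide to the Appendix

Appendix B proves the two lemmas, Appendix C the upper bound, and Appendix D the lower bound. Symbols defined within an appendix are local to it.

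## B Proofs for Section 2

### B.1 Proof of Lemma 1

**Claim 1.** *Let $\nu\ge d+1$. Let $\pi:\mathbb R^d\to[1,\infty)$ be convex and $2^\nu$-Lipschitz, with $\pi(0)\le2$ and a minimizer $u^*\in B(0,1)$. For an absolute constant $C$, we can find $u$ with $\pi(u)\le1.04\min\pi$ using $\nu^{O(1)}$ evaluations of $\log\pi$ with error $\nu^{-C}$.*

*Proof.* We use the standard shallow-cut step (Grötschel et al., 1988, §3.3). The set $\{u:\|u\|\le1,\ u_1\le1/(2d)\}$ lies in an explicit ellipsoid inside $B(0,2)$, whose volume is at most $e^{-1/(8(d+1))}$ times that of the unit ball.

On $U=B(u^*,2^{-\nu}/100)$ we have $\pi\le1.01\min\pi$. Start from $B(0,2)$ and allow $T=O(d^2\nu)$ cuts, enough to bring the volume below that of $U$. All ellipsoids stay within $B(0,2\cdot3^T)$. There $0\le\log\pi\le V$, for a known $1\le V=O(\nu^3)$. Put $A=4d^2V$ and $h=1/(1000A^2d)$.

In each round, use coordinates in which the current ellipsoid is the unit ball. Evaluate
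$$\Psi(w)=\log\pi(w)-A\|w\|^2$$
with error at most $h^2/2$. Starting at zero, move to a neighbor $w\pm he_i$ whenever its estimated value is larger by at least $2h^2$.

Each move raises $\Psi$ by at least $h^2$, so there are at most $V/h^2$ moves. Since $\Psi\ge0$ along the walk, $\|w\|\le1/(2d)$ throughout. At the final point,
$$\log\frac{\pi(w\pm he_i)}{\pi(w)}\le\pm2Ahw_i+(A+3)h^2.$$
Let $g$ be a subgradient of $\pi$ at $w$. Convexity and the bound $e^s-1\le s+s^2$ for $|s|\le1$ give $\pm hg_i/\pi(w)\le\pm2Ahw_i+5A^2h^2$. Therefore $\|g/\pi(w)-2Aw\|\le1/200$.

Record $w$. Stop if $w=0$. Otherwise keep the halfspace $\langle w/\|w\|,u\rangle\le1/(2d)$.

Suppose the ellipsoid contains $U$ and $\pi(w)\ge1.03\min\pi$. Then every $u\in U$ satisfies
$$2A\langle w,u-w\rangle\le\frac{1.01}{1.03}-1+\frac2{200}<0.$$
So $w\ne0$ and the cut retains $U$. This cannot happen in every round, so some recorded point has value below $1.03\min\pi$. Return the recorded point with the smallest estimate. ∎

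**Constant accuracy.** Suppose $\gamma\le\nu^{-C'}$ for a large constant $C'$. We first find $y$ with $G(y)\le\min G+1/10$. Translate the given point to zero.

For $u\in\mathbb R^d$, the convex function $\chi(s)=G(su)+s$ has $\chi(0)\le1$ and $\chi(2)\ge2$. Let $s(u)\in(0,2]$ be its unique positive crossing of 2, and put $\pi(u)=2/s(u)$.

This is twice the gauge, at $(u,1)$, of the convex set $\{(y,s):G(y)+s\le2\}$. That set contains a centered ball of radius $2^{-\nu-1}$, so $\pi$ is convex and $2^{\nu+2}$-Lipschitz. If $y^*$ minimizes $G$, the maximum of $s$ is $s^*=2-G(y^*)\in[1,2]$, attained at $y^*/s^*\in B(0,1)$. Hence Claim 1 applies with $\nu+2$ in place of $\nu$.

Convexity gives $|\chi(s)-2|\ge|s/s(u)-1|$ for $s\ge0$. So the oracle correctly compares $s$ with $s(u)$ unless $|s/s(u)-1|\le\gamma$. At all points that Claim 1 evaluates, $\log\pi\le\nu^{O(1)}$. Thus $\nu^{O(1)}$ bisection steps give a lower estimate $\hat s$ of $s(u)$ with relative error $O(\nu^{-C'})$. For the returned point $u$,
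$$G(\hat su)\le2-\hat s\le2-0.95s^*\le\min G+1/10.$$

**Full accuracy.** Maintain $b,\sigma,y$ with $b\le\min G$ and $G(y)\le b+\sigma$. Start with $b=0$ and $\sigma=1$. While $\sigma\ge\nu^{C''}\gamma$, for a large constant $C''$, apply the preceding method to $(G-b)/\sigma$, with $2\nu$ in place of $\nu$.

The required truncated values are available because $b+3\sigma\le3$. The minimizer is within distance one of $y$, because both lie in $\{G\le3\}$. The new point has $G(y)\le\min G+\sigma/10$. Setting $b=\widehat G(y)-\gamma-\sigma/10$ restores the invariant with $\sigma/2$. There are at most $\nu$ repetitions. ∎

### B.2 Proof of Lemma 2

Apply 1c to $\mathbb EY$ and $\phi=\mathbb E\varphi(Y)\in\Phi$. The resulting point $\theta$ has $F(\theta)=H(\phi)\le\mathbb EF(Y)$. Taylor expansion at $\mathbb EY$ gives $\|\phi-\varphi(\mathbb EY)\|\le MV/2$, which proves the distance bound.

If $Y\in B(c,R)$, then
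$$\|\mathbb EY-c\|\le\sqrt{R^2-V}\le R-\frac V{2R}\le R-\beta V.\qquad∎$$

## C Proofs for Section 4

In a local problem, $b\le F(c)\le F^*+\epsilon$, so $\Delta\le f+\epsilon$. Put $\hat f=\widehat F-b$. Then (2) gives, on $X$,
$$|\hat f-f|\le\frac{\gamma_K}4(f+t)\qquad\text{for every }t\ge\alpha\epsilon/2.\tag{4}$$

### C.1 Proof of Theorem 2

Suppose $\Delta(c)\le\epsilon$. We claim that steps 1–3 maintain
$$b\le\min_XF\le b+t/2,$$
which also gives $0\le f\le5L$ on $X$. This holds initially because $|\widehat F(c)-F(c)|\le L$.

Since $R/r_0=\gamma_0=1/P$, guarantee (3) gives $F(\theta)\le\min_XF+2t/P$. By (4), $\widehat F(\theta)$ has error at most $t/P$. For $P\ge24$, step 3 therefore preserves the invariant. The last call has $\alpha\epsilon/2<t\le\alpha\epsilon$, so it minimizes $F$ on $X$ to within $\alpha\epsilon/4$.

Apply Lemma 2 to the distribution with mass $\alpha$ at a global minimizer and mass $1-\alpha$ at $c$. This gives a point within $\alpha+\beta\alpha\le R$ of $c$, with gap at most $(1-\alpha)\Delta(c)$. The new center $c'$ thus satisfies
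$$\Delta(c')\le(1-\alpha)\Delta(c)+\alpha\epsilon/4.$$
The gap stays at most $\epsilon$ and ends at most $(e^{-2}+1/4)\epsilon<\epsilon/2$. Each repetition uses $O(\log(L/(\alpha\epsilon)))=m^{O(1)}$ calls and queries. ∎

### C.2 Proof of Theorem 3

We use downward induction on $k$. If $E_{k,t}(x)\ge1$, every output satisfies (3). This covers the case $\|\Pi_Xx-x\|\ge r_k$.

**Base case.** If $E_{K,t}(x)<1$, its minimizer is within $r_K$ of $x$, and hence of $\Pi_Xx$. Therefore
$$J_{K,t}(x,\Pi_Xx)\le E_{K,t}(x)+Lr_K/t.$$
The last term is at most $\gamma_K$, because $t\ge\epsilon/(4\beta^2P^5)$ and $P^{2^K-3}\ge4L\beta N$.

**One stage.** Let $k<K$, and suppose stage $s$ starts with $J_{k,s}(x,\theta)\le4$. By definition,
$$W(y)=\min_{\theta'\in X}\left\{\frac{f(\theta')}s+\frac{12\|\theta'-y\|}{r_{k+1}}\right\}+\frac{\|y-x\|}{r_k}.$$
In particular, $W(\theta')\le J_{k,s}(x,\theta')$ for $\theta'\in X$. Define
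$$G(y)=\inf_Y\left\{\frac{\mathbb Ef(Y)}s+\frac{12\|\mathbb EY-y\|}{r_{k+1}}\right\}+\frac{\|y-x\|}{r_k},$$
where $Y$ is finitely supported in $X\cap B(x,12r_k)$. Mixing distributions shows that $G$ is convex. It is nonnegative and $13/r_{k+1}$-Lipschitz, and $\{G\le12\}\subset B(x,12r_k)$.

Lemma 2 replaces any such $Y$ by a point of $X$ within $144\beta r_k^2$ of $\mathbb EY$. By (1),
$$W\le G+1728\gamma_{k+1}.$$
Conversely, if $W(y)\le12$, its minimizing point lies in $B(x,12r_k)$, so $G(y)\le W(y)$. Hence $\min\{G,12\}$ and $\min\{W,12\}$ differ by $O(\gamma_{k+1})$.

By induction and (4), one recursive call and one query determine $\min\{E_{k+1,12s}(y),1\}$ to within $2\gamma_{k+1}$. They therefore determine $\min\{G(y),12\}$ to within $O(\gamma_{k+1})$.

Since $2^K\log m=O(m)$, Lemma 1 applies to $G/4$ with $\nu=O(C_0m)$. Its output satisfies
$$W(y)\le E_{k,s}(x)+\nu^{O(1)}\gamma_{k+1}.$$
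Choose $C_0$ so large that $P=m^{C_0}$ dominates each of the finitely many fixed polynomials in $\nu$ that occur in this proof. Then $W(y)\le5$, so the truncation in (3) is inactive for the stage's last recursive call. That call returns $\theta$ with
$$J_{k,s}(x,\theta)\le12J_{k+1,12s}(y,\theta)+\frac{\|y-x\|}{r_k}\le W(y)+12\gamma_{k+1}\le E_{k,s}(x)+\gamma_k.\tag{5}$$

**All stages.** The first stage starts with $J_{k,s}\le2$. By (4) and (5), the test ending each stage has error at most $1/4$.

If the test causes a return, then $E_{k,t}(x)\ge E_{k,s}(x)\ge5/4-\gamma_k\ge1$, and (3) holds. Otherwise $J_{k,s}(x,\theta)\le2$, so the next stage starts with $J_{k,s/2}(x,\theta)\le4$. At $s=t$, inequality (5) gives (3).

There are $O(\nu)$ stages. Together they make at most $P/2$ recursive calls and $P/2$ direct queries, which gives the stated count. ∎

### C.3 Proof of Theorem 4

Let $\iota=2\log(2N^2/p)$ and $w_n=\sqrt{\iota/n}$. With probability at least $1-p$, the average noise over every interval of $n$ consecutive rounds has absolute value at most $w_n$, for all $n$. We work on this event.

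Begin epoch $\epsilon$ by deploying the current model $\lceil\iota/\epsilon^2\rceil$ times. Let $U$ be its average loss plus $\epsilon$, so that $F^*\le U\le F^*+3\epsilon$.

To answer a query at $\theta$, deploy it repeatedly and let $\bar F_n$ be its running average loss. Return $\bar F_n$ as soon as
$$w_n\le\frac\eta2\max\{\epsilon,\bar F_n-U\}.$$
Write $\Delta=\Delta(\theta)$. The maximum is at most $\epsilon+\Delta+w_n$, so stopping implies (2). The maximum is also at least
$$\tfrac45\epsilon+\tfrac15(\Delta-3\epsilon-w_n)=\tfrac15(\epsilon+\Delta-w_n).$$
So sampling stops once $w_n\le\eta(\epsilon+\Delta)/11$. The gaps incurred during the query sum to at most
$$\Delta\left(1+\frac{121\iota}{\eta^2(\epsilon+\Delta)^2}\right)\le L+\frac{121\iota}{\eta^2\epsilon}.$$
The same bound covers the computation of $U$.

By Theorems 2 and 3, each epoch halves the gap bound using $\beta^2m^{O(K)}$ queries. There are $O(m)$ epochs, $\eta^{-2}=\beta^4m^{O(K)}$, and $1/\epsilon\le\sqrt N$. The final model contributes at most $\sqrt N$ to the regret, and the total noise contributes at most $\sqrt{\iota N}$. Summing proves the bound. The model changes only at the start of a query, of an epoch, or of the final phase. ∎

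## D Proof of Theorem 5

In this appendix, put
$$K=\lfloor\tfrac12\log_2\log_dN\rfloor,\quad R=2K,\quad n=\lfloor d/(4K^2)\rfloor,\quad q=\sqrt n,\quad\iota=\lceil10\log N\rceil,$$
$$S=d^{20K},\qquad u=q^{K/8}N^{-1/2},\qquad w_k=100uq^{k/2},\qquad\Xi=d^KN^{-1/2}.$$
By the choice of $c$ and $C$, we may assume that $K$ exceeds any prescribed constant, that $q$ exceeds any prescribed power of $\iota$, and that $n\ge\sqrt d$. We write $a\lesssim a'$ for $a\le\iota^{O(1)}a'$. We write $o(1)$ for a quantity that the same choice makes arbitrarily small.

Suppose a learner has expected regret at most $uN/10^4$ on every instance below. We derive a contradiction. This proves the theorem, since $uN/10^4=d^{\Omega(K)}\sqrt N$.

### D.1 The Instances

**Coordinates and scales.** Level 0 is a single coordinate $\theta^0$. Each level $1\le k\le K$ consists of $R$ vectors $y^{k,r}\in\mathbb R^n$. Level $K+1$ consists of one vector $y^{K+1,1}\in\mathbb R^n$. Other coordinates are unused. We call $(k,r)$ a *gadget*, and write $\theta_{<k}$ for the coordinates in levels $0,\dots,k-1$.

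Starting from $\rho_0=1/S$, define
$$\rho_{k,r}=\rho_{k-1}S^{-2r}\ \ (0\le r\le R),\qquad a_k=\rho_{k,R}^2,\qquad\rho_k=a_k/S,\qquad\kappa_k=N^{-1/2}/a_k.$$
For $k\le K+1$, all these lengths are at least $d^{-O(K^22^K)}\ge N^{-1/4}$. In particular, $\kappa_k\le N^{-1/4}$.

**Grids.** In any dimension at most $d$, let grid $j\in\{0,\dots,d\}$ be the unit cubic grid shifted by $j/(d+1)$ in every coordinate. Write $c_j(x)$ for its cell containing $x$.

Each coordinate of $x$ is at distance less than $1/(2d+2)$ from the walls of at most one grid. So some grid has all its walls at least that far from $x$. Products of one-dimensional cutoffs therefore give smooth functions $\psi_j$ with values in $[0,1]$ such that:

- $\psi_j$ vanishes near the walls of grid $j$;
- $\max_j\psi_j=1$ everywhere;
- the first two derivatives of $\psi_j$ are bounded by $d^{O(1)}$.

**Random shifts.** Write $\operatorname{lse}_w(z_j)_j=w\log\sum_je^{z_j/w}$. For gadget $(k,r)$, let $\sigma=S\rho_{k,r}$ and $x=\theta_{<k}/\sigma$.

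If $k\le K$, attach an independent variable $\xi=Z+W$ to each cell and each index $i\in[n]$. Here $Z$ is exponential with mean $v_k=3\iota w_k$, and $W\sim\mathcal N(0,w_k^2)$ is independent of $Z$. Put
$$\Gamma_i^{k,r}=\operatorname{lse}_{w_k}\Big(\psi_j(x)\xi_{c_j(x),i}-d^{4K}\Xi(1-\psi_j(x))\Big)_j.\tag{6}$$
For the last gadget, use independent uniform signs $\varepsilon$ and put
$$\Gamma_i^{K+1,1}=v_*\sum_j\psi_j(x)\varepsilon_{c_j(x),i},\qquad v_*=\frac{w_K}{d+1}.$$
Set the variables to zero in cells that are not reached from $B(0,1)$.

Draw a uniform sign $b$. The map $\varphi$ replaces $\theta^0$ by $\theta^0-b/4$ and each $y^{k,r}$ by $y^{k,r}+\Gamma^{k,r}/\kappa_k$. The convex function is
$$H(\phi)=u|\phi^0|+\sum_{k\le K}\sum_{r\le R}h_k(\kappa_k\phi^{k,r})+\kappa_{K+1}\|\phi^{K+1,1}\|_\infty,$$
where
$$h_k(z)=\operatorname{lse}_{w_k}(z_i)_i-w_k\log n-\frac1n\sum_iz_i.$$
Every term of $H$ is nonnegative and vanishes at zero.

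**Validity.** There are $N^{O(d)}$ variables, so with probability $1-o(1)$ all satisfy $|\xi|\le\Xi$. On this event, differentiating the formulas for $\Gamma$ gives
$$|\Gamma_i|,\quad\sigma\|\nabla\Gamma_i\|,\quad\sigma^2\|\nabla^2\Gamma_i\|\ \le\ d^{11K}N^{-1/2}.\tag{7}$$
Since $a_k/\sigma^2\le S^{-2}$, the map $\varphi$ is a translation plus a map whose $C^2$ norm is $o(1)$. It is therefore a diffeomorphism of $\mathbb R^d$ with $M\le1$ and $\mu\ge1/2$.

For finitely supported $Y$ in $\Theta$, the computation in Appendix B.2 shows that $\varphi^{-1}(\mathbb E\varphi(Y))\in\Theta$. Hence $\varphi(\Theta)$ is convex. Finally, $F$ is 1-Lipschitz, and $F^*=0$ because $\varphi^{-1}(0)\in\Theta$.

### D.2 Passing to a Model on Nested Blocks

Anchor cubic partitions of all the above side lengths at one uniformly random point of $[0,1]^d$. They are nested, because all sides are powers of $1/S$.

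The *$k$-block* of $\theta$ is the cube of side $\rho_k$ containing $\theta_{<k+1}$. Its *$(k,r)$-block* is the cube of side $\rho_{k,r}$ containing $\theta_{<k}$. Thus $(k,0)$-blocks are $(k-1)$-blocks, and the $k$-block determines every $(k,r)$-block.

Define $\widetilde F$ by making three changes to $F$.

1. For $0\le k\le K$, round the level-$k$ coordinates, in their own terms, to the center of the $k$-block. For $1\le k\le K$, evaluate $\Gamma^{k,r}$ at the center of the $(k,r)$-block.
2. In (6), replace $\psi_j\xi$ by $\xi$.
3. Give each $(k,r-1)$-block its own independent copy of the variables of gadget $(k,r)$, including the last gadget. We say that the block *owns* those variables.

Couple the two models by keeping the original variable whenever its cell lies inside its owner. With probability $1-o(1)$, all copies also satisfy $|\xi|\le\Xi$. Work on that event.

By (7), change 1 alters each term by $O(d^{-K}N^{-1/2})$. The same holds for change 2. Indeed, arguments with $1-\psi_j\le d^{-2K}$ change by at most $d^{-K}N^{-1/2}$. All other arguments have relative weight at most $e^{-d^K}$, both before and after the change.

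At a fixed point, change 3 affects a given gadget with probability at most $4d/S$ over the anchor. When it does, it alters the term by $O(\Xi)$.

In the original model, the deployments are independent of the anchor. Hence, in that model,
$$\mathbb E\sum_{\tau\le N}(F-\widetilde F)(\theta_\tau)^2=o(1).$$
By the chain rule for KL divergence and Pinsker's inequality, the joint laws of parameters and transcript in the two models are $o(1)$ apart in total variation. Cauchy–Schwarz also gives $\sum_\tau|F-\widetilde F|(\theta_\tau)\le\sqrt N$ with probability $1-o(1)$.

Now apply Markov's inequality to the regret. We can fix an anchor for which, when the observations have mean $\widetilde F$,
$$\Pr\Big[\sum_\tau\widetilde F(\theta_\tau)\le uN/50\Big]\ge0.95.\tag{8}$$
From here on we work only in this model, with all variables drawn from their unconditioned laws. On the event in (8), most deployments have $\operatorname{sign}(\theta^0)=b$, since every other deployment costs at least $u/5$.

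### D.3 Small Regret Limits Exploration

Put
$$\Lambda=q^{1/8},\qquad\lambda=q^R,\qquad Q_k=\tfrac12(q/\Lambda)^k,\qquad P_k=Q_k/w_k^2.$$
These parameters satisfy
$$Q_{k-1}=\Lambda Q_k/q,\quad P_{k-1}=\Lambda P_k,\quad v_*P_K\ge uN,\quad\lambda^2P_K\ge N,\quad\lambda,Q_K\le N.$$
Call a deployment *early* if it is among the first $t_0=\lceil w_K^{-2}\rceil$ visits to its $K$-block.

**Claim 2.** *With probability $1-o(1)$, every early deployment has $\widetilde F\ge v_*$.*

*Proof.* Fix $a\le N$ and consider the $a$-th distinct $K$-block visited. In an auxiliary experiment, generate the observations at its early visits with $\Gamma^{K+1,1}$ replaced by zero. These deployments are then independent of the signs that the block owns.

At each such deployment, some $\psi_j$ equals one. So each coordinate of $\kappa_{K+1}y^{K+1,1}+\Gamma^{K+1,1}$ has absolute value below $v_*$ with probability at most $1/2$, independently across coordinates. The auxiliary probability of a violation in this block is at most $N2^{-n}$.

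The likelihood ratio of the actual experiment to the auxiliary one has second moment at most $e^{t_0w_K^2}\le e^2$. Cauchy–Schwarz and a union bound over $a$ finish the proof. ∎

Halt the learner just before it would exceed $P_K$ early deployments. By (8) and Claim 2, the halted learner still determines $b$ with probability at least $0.9$. The rest of the proof shows that it cannot.

### D.4 An Induction on Likelihoods

Let $f_k$ be the sum of the terms of $\widetilde F$ in levels $0,\dots,k$. It is constant on $k$-blocks.

Let $\omega_k$ consist of the transcript, the last gadget's signs, and the variables $Z$ of levels $k+1,\dots,K$. Let $\mathcal L_k(f)$ be the density of the transcript, given those signs and variables, when $f_k$ is replaced by $f$. In this density, the variables $W$ of levels $k+1,\dots,K$ are integrated out.

We will choose a set $\mathcal H_k$ of visited $k$-blocks, called *heavy*, as a function of $\omega_k$. For a function $g$ on the visited $k$-blocks, define
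$$\|g\|_k=\max\Big\{\max|g|,\ \lambda\max_{\mathcal H_k}|g|\Big\}.$$
Let $\delta_K=1/N$ and $\delta_{k-1}=4\sqrt{\delta_k}$. Every $\delta_k$ is at most $16N^{-2^{-K}}=o(1)$.

**Claim 3.** *For each $0\le k\le K$, the following holds with probability at least $1-\delta_k$. We have $|\mathcal H_k|\le Q_k$, and there is a linear functional $\zeta_k$ such that*
$$\log\frac{\mathcal L_k(f_k+g)}{\mathcal L_k(f_k)}\ge\zeta_k(g)-P_k\|g\|_k^2-\delta_k\qquad\text{whenever }\|g\|_k\le\Lambda w_k.\tag{9}$$

The functional may depend on $\omega_k$ and $f_k$. To make the choice measurable, take the one of least Euclidean norm.

**Base case.** Let $\mathcal H_K$ contain the blocks visited more than $t_0$ times. There are at most $P_K/t_0\le Q_K$ of them, and the other blocks receive at most $P_K$ visits in total. The Gaussian log-likelihood ratio is a linear functional of $g$ minus
$$\tfrac12\sum_\tau g(\theta_\tau)^2\le\tfrac12(P_K+N/\lambda^2)\|g\|_K^2\le P_K\|g\|_K^2.$$

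**Setup for the induction step.** Assume the claim for some $k\ge1$, and abbreviate $w=w_k$, $v=v_k$ and $Q=Q_k\ge1$. A deployment *touches* $n(d+1)$ variables $\xi_{ij}$ in each gadget $(k,r)$. Up to a function that does not depend on any variable, the gadget's term is $T_r-A_r$, where
$$T_r=\operatorname{lse}_w(o_{ij}+\xi_{ij})_{i,j},\qquad A_r=\frac1n\sum_i\operatorname{lse}_w(o'_j+\xi_{ij})_j.$$
The offsets $o,o'$ are determined by the deployment. The function $T_r$ is constant on $k$-blocks, and $A_r$ is constant on $(k,r)$-blocks.

Call a variable *active* if, in some heavy $k$-block that touches it, its score $o_{ij}+Z_{ij}$ is within $v$ of the largest such score in its gadget. Let $\mathcal A$ be the set of active variables. Let $\mathcal H_{k-1}$ contain the $(k-1)$-blocks within which more than $q$ active variables are owned. Both sets are functions of $\omega_{k-1}$.

We work on the event of Claim 3 for $k$, and discard further events of total probability at most $1/N$. First, a variable has its prior law when it is first touched, and at most $N^2$ level-$k$ variables are touched. So we may assume
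$$Z\le\iota v,\qquad|W|\le\iota w\qquad\text{for all touched level-}k\text{ variables}.\tag{10}$$

A *rule* assigns a value to each $k$-block on its first visit. It may use the transcript so far, including the current deployment, and the parameters of levels $0,\dots,k$. For any rule $f$, the function $\mathcal L_k(f)$ is a probability density of the transcript. Hence $\mathbb E[\mathcal L_k(f)/\mathcal L_k(f_k)]=1$.

Consider any fixed family of $\exp(\iota^{O(1)}Q)$ rules $f_k+h$. Recall that $P_kw^2=Q$. Markov's inequality, a union bound and (9) show that, outside an event of probability $e^{-\iota}$, every member of the family satisfies
$$\|h\|_k\lesssim w\quad\Longrightarrow\quad\zeta_k(h)\lesssim Q.\tag{11}$$
To describe rules, we number blocks in order of first visit and variables in order of first touch. Each such number takes $O(\iota)$ bits.

**Step 1: few variables are active.** Let $f^\circ$ be $f_k$ with all level-$k$ variables set to zero. By (10), $|f_k-f^\circ|\le4R\iota v$ on visited blocks.

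A *reference rule* selects at most $Q$ block numbers. On each selected block it adds to $f^\circ$ a prescribed multiple of $w/\lambda$, of size at most $4R\iota v$. Elsewhere it equals $f^\circ$. There are $\exp(O(\iota Q))$ reference rules.

One of them, say $f$, selects exactly $\mathcal H_k$ and has $\|f-f_k\|_k\lesssim w$. Apply (11) to the family of rules $2f_k-f$, and then apply (9) to $f-f_k$. This gives
$$\mathcal L_k(f_k)\le\exp(\iota^{O(1)}Q)\,\mathcal L_k(f).\tag{12}$$

Under a fixed reference rule, the transcript is independent of the level-$k$ variables. Condition on the transcript. The selected blocks define at most $RQ$ maxima of scores. By (10), each maximum can be rounded upward, with error at most $v$, to one of $\iota$ predetermined values.

Fix these rounded values. For each variable involved, let $z$ be the largest value of $Z$ that keeps all its scores at or below the rounded maxima. Then $Z\le z$, and an active variable also has $Z\ge z-2v$. The exponential law satisfies $\Pr[Z>z]\ge e^{-2}\Pr[Z\ge z-2v]$. Hence
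$$\mathbb E\Big[\mathbf 1_{Z\le z}\big(1+e^{-2}\mathbf 1_{Z\ge z-2v}\big)\Big]\le1.$$
Multiply over the independent variables and sum over the rounded values. Under the reference rule, the probability that (10) holds and that the selected blocks make at least $a$ variables active is at most $\iota^{RQ}(1+e^{-2})^{-a}$.

Now use (12) and sum over the reference rules. Outside an event of probability $e^{-\iota}$,
$$|\mathcal A|\lesssim Q,\qquad\text{and so}\qquad|\mathcal H_{k-1}|\le|\mathcal A|/q\le Q_{k-1}.\tag{13}$$

**Step 2: cancel a perturbation on the heavy blocks.** Let $g$ be a function on visited $(k-1)$-blocks, with $\gamma:=\|g\|_{k-1}\le\Lambda w_{k-1}\le w$. Let $g_0$ equal $g$ outside $\mathcal H_{k-1}$ and zero on it. Then $|g-g_0|\le\gamma/\lambda$.

For $r=1,\dots,R$, suppose $g_{r-1}$ is constant on $(k,r-1)$-blocks. For every active variable of gadget $r$, subtract from $W$ the value of $g_{r-1}$ on its owner. Let $g_r$ be the resulting change in $-A_r$. It is constant on $(k,r)$-blocks.

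Write the whole transformation as $W\mapsto W+s$. For fixed $\omega_{k-1}$ and $g$, the shift in gadget $r$ depends only on the variables $W$ of earlier gadgets. The transformation is therefore a bijection with Jacobian determinant one.

Subtracting $t$ from some arguments of $\operatorname{lse}_w$, of total softmax weight $p$, changes its value by
$$\Psi_p(t)=w\log(1-p+pe^{-t/w}).$$
This function is 1-Lipschitz. For $|t|\le w$, Taylor's theorem gives
$$|\Psi_p(t)+pt|\le2p(1-p)t^2/w.\tag{14}$$

At a visited point, let $p_r$ be the weight of the active variables in $T_r$. Let $p_{ri}$ be their weight in the $i$-th summand of $A_r$. Then $g_r=-\frac1n\sum_i\Psi_{p_{ri}}(g_{r-1})$. Adding $g$ and applying the transformation changes $f_k$ by
$$D=(g-g_0)+g_R+\sum_{r=1}^R\big(\Psi_{p_r}(g_{r-1})+g_{r-1}\big).$$
Define $\bar g_r$, $\bar s$ and $\bar D$ by the same formulas, with $-pt$ in place of $\Psi_p(t)$. These are linear in $g$.

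Outside $\mathcal H_{k-1}$, at most $q$ of the $n=q^2$ weights $p_{ri}$ are nonzero. Inside it, all $g_r$ vanish. Induction on $r$, using (14), gives
$$|g_r|\le q^{-r}\gamma,\qquad|g_r-\bar g_r|\le rq^{-r}\gamma^2/w.\tag{15}$$
On a heavy $k$-block, (10) and the definition of activity give
$$1-p_r\le n(d+1)e^{2\iota-v/w}=n(d+1)e^{-\iota}\le1/\lambda.$$
Since $q^{-R}=1/\lambda$, equations (14) and (15) yield
$$\|D\|_k\lesssim\gamma,\qquad\|D-\bar D\|_k\lesssim\gamma^2/w.\tag{16}$$

**Step 3: the nonlinear remainder is cheap.** We show that, simultaneously for all $g$ as in Step 2,
$$\zeta_k(D-\bar D)\ge-\iota^{O(1)}P_k\gamma^2-1/N.\tag{17}$$

The remainder $D-\bar D$ vanishes on $(k-1)$-blocks with no active variable. It depends on $g$ only through the values of $g_0$ on the other blocks, of which there are at most $|\mathcal A|$. Round those values toward zero, to multiples of $wN^{-10}$. Let $\gamma'\le\gamma$ be the largest rounded magnitude, and let $e$ be the resulting remainder. The proof of (16) gives $\|e\|_k\lesssim\gamma'^2/w$.

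List the numbers of the active variables, the numbers of these blocks, and the rounded values. By (13), the list has $\iota^{O(1)}Q$ bits. Given the list, the value of $e$ on a $k$-block can be computed at its first visit, since it involves only the variables touched there.

So the functions $f_k-(w/\gamma')^2e$, with $\gamma'>0$, belong to a fixed family of rules to which (11) applies. This gives
$$\zeta_k(e)\ge-\iota^{O(1)}Q\gamma'^2/w^2\ge-\iota^{O(1)}P_k\gamma^2.$$
If $\gamma'=0$, then $e=0$ and the same bound holds.

Include in the family the $2N$ rules $f_k\pm(w/\lambda)\mathbf 1_B$, where $B$ is a numbered $k$-block. Then (11) also gives $|\zeta_k(\mathbf 1_B)|\lesssim\lambda Q/w$. Rounding changes the remainder by $O(RwN^{-10})$ on each of at most $N$ blocks. It therefore changes its image under $\zeta_k$ by at most $1/N$. This proves (17).

**Step 4: integrate out the level.** Let $\mathcal G$ be the event on which all the preceding bounds hold, so that $\Pr[\mathcal G^c]\le2\delta_k$. Let $\varrho$ be the joint Gaussian density of the level-$k$ variables $W$. The change of variables from Step 2 gives
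$$\frac{\mathcal L_{k-1}(f_{k-1}+g)}{\mathcal L_{k-1}(f_{k-1})}=\mathbb E\left[\frac{\mathcal L_k(f_k+D)}{\mathcal L_k(f_k)}\cdot\frac{\varrho(W+s)}{\varrho(W)}\ \middle|\ \omega_{k-1},f_{k-1}\right].\tag{18}$$

The shift $s$ is supported on $\mathcal A$. On $\mathcal G$, bounds (10), (13) and (15) give
$$\log\frac{\varrho(W+s)}{\varrho(W)}=-\frac{\langle W,s\rangle}{w^2}-\frac{\|s\|^2}{2w^2}\ge-\frac{\langle W,\bar s\rangle}{w^2}-\iota^{O(1)}P_k\gamma^2.$$
Combine this with (9), (16) and (17). On $\mathcal G$, the logarithm of the integrand in (18) is at least
$$\Big(\zeta_k(\bar D)-\langle W,\bar s\rangle/w^2\Big)-\Lambda P_k\gamma^2-2\delta_k.$$
The expression in parentheses is linear in $g$, with bounded coefficients on $\mathcal G$. Define $\zeta_{k-1}(g)$ to be its conditional expectation given $\mathcal G$, $\omega_{k-1}$ and $f_{k-1}$.

By Markov's inequality, $\Pr[\mathcal G\mid\omega_{k-1},f_{k-1}]\ge1-\sqrt{\delta_k}$ with probability at least $1-2\sqrt{\delta_k}$. When this holds, so does (13), which depends only on $\omega_{k-1}$. Restrict the expectation in (18) to $\mathcal G$ and apply Jensen's inequality. This proves (9) at level $k-1$, because
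$$2\delta_k-\log(1-\sqrt{\delta_k})\le\delta_{k-1}.$$
Claim 3 follows. ∎

### D.5 The Sign Remains Hidden

Since $Q_0=1/2$, there are no heavy 0-blocks on the event of Claim 3. Let $g$ be the change in $f_0$ when $b$ is flipped, so that $|g|\le u/2$. Put
$$X_\pm=\mathcal L_0(f_0\pm g)/\mathcal L_0(f_0).$$
Both ratios have mean one.

Add (9) for $g$ and for $-g$, which cancels $\zeta_0$. Since $P_0u^2/4=1/80000$ and $\delta_0=o(1)$,
$$\mathbb E\min\{1,\sqrt{X_+X_-}\}\ge1-2\cdot10^{-4}.$$
Hence $\mathbb E(\sqrt{X_+}-\sqrt{X_-})^2\le4\cdot10^{-4}$, and Cauchy–Schwarz gives $\mathbb E|X_+-X_-|\le0.04$. Because $X_+\ge\sqrt{X_+X_-}-|X_+-X_-|$, it follows that $\mathbb E\min\{1,X_+\}\ge0.95$.

So the laws of $\omega_0$ under $b=1$ and $b=-1$ are within $0.05$ in total variation. No function of the transcript can determine $b$ with probability $0.9$. This contradicts Appendix D.3 and proves Theorem 5. ∎
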